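# A continuous Gaussian approximation to a sparse random graph with unlabeled vertices

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ vertices sit at equally spaced points $x_i$ of the unit interval, that edges appear independently with probabilities $N^{\gamma-1}g(x_i,x_j)$ for some $0<\gamma\le 1$, and that only the unlabeled graph is observed. The function $g$ has Hölder smoothness $\alpha$ and is bounded away from 0 and 1, and its degree function has a derivative bounded below by a positive constant. We show that if $\gamma(2\alpha-1)>3$, then this experiment is asymptotically equivalent to a Brownian sheet with drift, and also to the graph with all its labels restored. A histogram of the graph, sorted by perturbed degrees, is then asymptotically sufficient. The condition is sharp as long as the constants defining the parameter set are not too restrictive: equivalence fails at equality, and below it the deficiency tends to 1.

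Keywords: Asymptotic equivalence of experiments, graphon, sparse networks, network histogram, shuffled regression

## 1 Introduction

This paper determines when a smooth model for a sparse network can be replaced by a continuous Gaussian process on the unit square. The adjacency matrix

$$Y_{ij}\sim\text{Bernoulli}\big(\rho\, g(x_i,x_j)\big),\qquad x_i=\frac{2i-1}{2N},\qquad 1\le i<j\le N, \tag{1}$$

with independent entries and a known sparsity $\rho=N^{\gamma-1}$, is a nonparametric regression on a two-dimensional grid. What makes it a network problem is that we do not know which vertex belongs to which point. Degrees are of order $D=N\rho$, so a vertex's degree locates it only to within about $D^{-1/2}$, and an interval of that length holds many vertices.

When the design points are known, much is understood. Brown and Low (1996) proved that regression on an interval is asymptotically equivalent to white noise, and Grama and Nussbaum (1998) included binary responses. Carter (2006) constructed a Brownian sheet from a Gaussian regression on a two-dimensional grid for $\alpha>1$, and related that construction to the information lost by binning. Reiß (2008) treated higher dimensions.

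The literature on unknown positions is mainly concerned with rates of estimation. An increasing degree function identifies $g$ (Bickel and Chen, 2009). Under such a condition, Chan and Airoldi (2014) sorted a dense graph by degree and bounded the squared error of a smoothed histogram by $O(\log N/N)$. Borgs et al. (2021) proved that degree sorting is consistent for sparse graphs; see also Olhede and Wolfe (2014) on network histograms. The rates of Gao et al. (2015) and Klopp et al. (2017) for the normalized matrix of edge probabilities contain a term $\log N/D$ that comes from the unknown labels. In one dimension, losing the labels turns regression into deconvolution (Rigollet and Weed, 2019; Durot and Mukherjee, 2024).

We show that on the grid (1), above an explicit threshold, the labels are asymptotically worthless for every decision problem about $g$ with bounded loss. Sorting misplaces most vertices, but it is a permutation of the grid, and so its errors cancel to first order. The remaining bias can still be far larger than the noise, and most of the work goes into removing it.

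### 1.1 Le Cam's deficiency distance

Let $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$. The deficiency of $\mathcal P=\{P_g\}$ with respect to $\mathcal Q=\{Q_g\}$ is

$$\delta(\mathcal P,\mathcal Q)=\inf_K\sup_g\|P_gK-Q_g\|_{TV},$$

where $K$ ranges over randomizations that do not depend on $g$ (Le Cam, 1986). Two sequences of experiments are asymptotically equivalent if both deficiencies tend to 0. For a loss with values in $[0,1]$, a Bayes risk in $\mathcal P$ exceeds the one in $\mathcal Q$ by at most $\delta(\mathcal P,\mathcal Q)$.

We write $X\approx X'$ if the total variation distance between the two laws tends to 0 uniformly in $g$. For product laws it is enough that the squared Hellinger distances of the factors have a sum tending to 0. For covariances bounded below by $cI$,

$$\|\mathcal N(\mu,\Sigma)-\mathcal N(\mu',\Sigma')\|_{TV}\le C\big(\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_{HS}\big), \tag{2}$$

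where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm and $C$ does not depend on the dimension.

### 1.2 Main results

For $\alpha>1$, let $\mathcal G(\alpha,M,\epsilon)$ be the set of symmetric functions $g$ on $[0,1]^2$ with the following properties. The derivatives of order less than $\alpha$ are bounded by $M$, and those of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $M$. In addition,

$$\epsilon\le g\le1-\epsilon,\qquad r'\ge\epsilon,\quad\text{where } r(x)=\int_0^1g(x,y)\,dy .$$

Put $n=ND$, which is the order of the number of edges, and $A(u)=2\rho^{-1/2}\arcsin\sqrt{\rho u}$. We compare three experiments indexed by $\mathcal G(\alpha,M,\epsilon)$. The experiment $\mathcal L_N$ observes the labeled graph (1), $\mathcal U_N$ observes only its isomorphism class, and $\mathcal Q_N$ observes

$$Y(\mathbf t)=\int_0^{t_1}\!\!\int_0^{t_2}A(g(x,y))\,dy\,dx+\sqrt{2/n}\;W(\mathbf t), \tag{3}$$

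where $W$ is a Brownian sheet on the unit square.

**Theorem 1** *Fix $0<\gamma\le1$, $\alpha>1$, $M\ge1$ and $\epsilon>0$.*

*(a) If $\gamma(2\alpha-1)>3$, then $\mathcal U_N$, $\mathcal L_N$ and $\mathcal Q_N$ are asymptotically equivalent.*

*(b) Suppose $\epsilon$ is less than a positive constant depending only on $\alpha$. If $\gamma(2\alpha-1)=3$, then $\delta(\mathcal U_N,\mathcal Q_N)$ and $\delta(\mathcal U_N,\mathcal L_N)$ have positive lower limits. If $\gamma(2\alpha-1)<3$, then both tend to 1.*

The critical degree is thus $N^{3/(2\alpha-1)}$, and any polynomially growing degree is enough if $g$ is sufficiently smooth. In case (a), tests, confidence sets and asymptotic minimax constants for bounded losses all transfer from (3). For example, $g$ can be estimated from the unlabeled graph with squared $L^2$ error $O_P(n^{-\alpha/(\alpha+1)})$, which is polynomially smaller than $1/D$.

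The proof goes through a binned version of the graph. Let $\ell=\log N$ and $s_0=\ell\sqrt D$, and sort the vertices by

$$T_i=\deg(i)+s_0\zeta_i,$$

where the $\zeta_i$ are independent standard normals. Cut the sorted list into $k$ groups at the ranks $N_m=\lfloor mN/k\rfloor$. For $a\le b$, the *block* $(a,b)$ consists of the $n_{ab}$ pairs that join group $a$ to group $b$. Count the edges in this block, add an independent uniform variable on $(-\frac12,\frac12)$, and divide by $\rho n_{ab}$. Call the result $H_{ab}=H_{ba}$. The matrix $H$ can be generated from the unlabeled graph.

**Theorem 2** *Let $k=\lfloor N^\kappa\rfloor$, where*

$$\frac{3(1+\gamma)}{4(\alpha+1)}<\kappa<\frac\gamma2 . \tag{4}$$

*Then, over $\mathcal G(\alpha,M,\epsilon)$, observing $H$ is asymptotically equivalent to each of $\mathcal U_N$, $\mathcal L_N$ and $\mathcal Q_N$.*

The interval in (4) is nonempty exactly when $\gamma(2\alpha-1)>3$, which forces $\alpha>2$. Theorem 1(a) therefore follows from Theorem 2. The lower limit on $\kappa$ makes the bins narrow enough to lose no information, and the upper limit keeps them wider than the sorting errors.

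Theorem 2 is proved in sections 2–4, and Theorem 1(b) in section 5.

## 2 Binning a sorted graph

Assume (4) until the end of section 4. Put $\sigma=D^{-1/2}$ and $L=\lceil n^{1/(2\alpha+2)}\rceil$. For some $\delta>0$ and all large $N$,

$$k\sigma\le N^{-\delta},\qquad L^3/k^2\le N^{-\delta}. \tag{5}$$

Note also that $n\sigma^2=N$, $k^2\le D\le N$ and $k^4/n\le N^{-4\delta}$.

We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le C\ell^Cb$, uniformly in $g$. For random quantities this is required outside a *negligible* event, meaning one whose probability is smaller than every power of $N$. All our variables have moments of polynomial size, so negligible events can be ignored in expectations too.

### 2.1 Windows

Let $\mathbb S$ be the space of symmetric $k\times k$ matrices with the norm $\|\theta\|^2=(n/2k^2)\sum_{a,b}\theta_{ab}^2$. A symmetric function is identified with its matrix of values at the points $(z_a,z_b)$, where $z_a=(2a-1)/2k$.

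For $1\le m<k$ let $u_m=N_m/N$, and define the *window* $J_m=\{i:|x_i-u_m|\le\ell^3\sigma\}$. It is symmetric about $u_m$. The windows are disjoint, and their union $J$ contains a vanishing fraction of each group.

Outside a negligible event, $|T_i-Dr(x_i)|\le2\ell s_0$ for all $i$. Because $r'\ge\epsilon$, the groups are then given by the following rule: vertices outside $J$ stay in their true groups, the half of $J_m$ with the smaller $T_i$ goes to group $m$, and the other half goes to group $m+1$. From now on we analyze $H$ as defined by this rule, and $\bar H(g)$ is its exact mean. Changing one $T_i$ causes at most one *swap*, an exchange of two vertices in the same window.

For an array $q$ indexed by pairs, $\hat Pq\in\mathbb S$ is its matrix of averages over the sorted blocks, and $Pq$ is the same over the true blocks. Let $w=g(1-\rho g)$. For a pair $e$, let $v_e=\rho w_e$ be the variance of $Y_e$, and let $\xi_e=Y_e-\rho g_e$. Define

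$$s(x)^2=s_0^2+D\int_0^1w(x,y)\,dy,\qquad \nu(x)=\frac{Ns(x)}{Dr'(x)},$$

$$f_1(x,y)=\frac{\nu(x)}N\,\partial_1g(x,y),\qquad f_2(x,y)=\frac{w(x,y)}{s(x)} .$$

Then $\nu\asymp\ell N\sigma\ge1/\sigma$, and the $C^1$ norms of $f_1$ and $f_2$ are $\tilde O(\sigma)$. The standard deviation of $T_i$ is $s_i=s(x_i)(1+O(1/N))$. For $i\in J_m$ put

$$\tau_i=\frac{T_i-ET_i}{s_i},\qquad y_i=\frac{N(x_i-u_m)}{\nu(u_m)},\qquad \chi_i=\mathbf 1\{i\text{ is put in group }m\}-\mathbf 1\{y_i<0\}.$$

The effect of placing one vertex of $J_m$ in group $m$ is described by the matrix

$$d_m^-[f]_{ab}=\frac kN\Big(\mathbf 1\{a=m\}f(u_m,z_b)+\mathbf 1\{b=m\}f(u_m,z_a)\Big).$$

Define $d_m^+[f]$ by changing $m$ to $m+1$ in the two indicators, and let $d_m=d_m^--d_m^+$. Each entry is touched by a bounded number of the $m$. Hence, if $f\lesssim\sigma$,

$$\Big\|\sum_mc_md_m^\pm[f]\Big\|^2\lesssim\frac kN\sum_mc_m^2 . \tag{6}$$

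### 2.2 Three tools

**Lemma 1** *Let $q_{ij}=f(x_i,x_j)+c(x_i,x_j)b_i+c(x_j,x_i)b_j+\tilde O(\sigma^2)$, where $f$ is symmetric, $\|f\|_{C^2}\lesssim1$, $\|c\|_{C^1}\lesssim\sigma$ and $b_i\lesssim1$. A swap that moves $i$ into group $m$ and $i'$ into group $m+1$ changes $\hat Pq$ by*

$$(x_i-x_{i'})\,d_m[\partial_1f]+(b_i-b_{i'})\,d_m[c]$$

*plus an error. The error has entries $\tilde O(\sigma/N)$ in rows and columns $m$ and $m+1$, and is zero elsewhere. Its norm is $\tilde O((kN)^{-1/2})$.*

*Proof.* For $j$ in group $a$,

$$q_{ij}-q_{i'j}=(x_i-x_{i'})\partial_1f(u_m,z_a)+(b_i-b_{i'})c(u_m,z_a)+\tilde O(\sigma/k).$$

Sum over $j$ and divide by the block size. The groups have sizes $N/k+O(1)$, and $k/N\le1/k$. ∎

In the next two statements, $T$ and $\zeta$ denote the coordinates in $J$.

**Lemma 2** *Let $\Psi(T,\zeta,Y)$ be vector valued. Suppose that, with the other arguments fixed, changing $T_i$ moves $\Psi$ by at most $c_i$, adding $t$ to $\zeta_i$ moves it by at most $c_i\min(1,|t|)$, and changing one $Y_e$ moves it by at most $c'$. Then $E\|\Psi-E\Psi\|^2\le C(\sum c_i^2+nc'^2)$.*

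*Proof.* Given $Y$, the inequality of Efron and Stein (1981) bounds the variance by $C\sum c_i^2$. Adding 1 to $\deg(i)$ has the same effect on $T$ as shifting $\zeta_i$ by $1/s_0$, and this shift changes the law of $\zeta_i$ by at most $1/s_0$ in total variation. Flipping $Y_{ij}$ therefore moves $E(\Psi\mid Y)$ by at most $C(c_i+c_j)/s_0+c'$. A second use of the inequality, together with $D\le s_0^2$, finishes the proof. ∎

When we apply Lemma 2, any $\tau_i$ or $\zeta_i$ that appears explicitly is truncated at $\pm2\ell$. This matters only on a negligible event.

The third tool is an integration by parts that keeps the sort fixed. Let $Y^e$ be $Y$ with entry $e$ flipped, and put

$$\varsigma_e=1-2Y_e,\qquad \lambda_e=\prod_{i\in e\cap J}\exp\Big(\frac{\varsigma_e\zeta_i}{s_0}-\frac1{2s_0^2}\Big),\qquad \omega_e=\varsigma_e(\lambda_e-1)=\sum_{i\in e\cap J}\frac{\zeta_i}{s_0}+\tilde O(\sigma^2).$$

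For a function $\Psi(Y,T)$, the expectation $E\xi_e\Psi$ is $v_e$ times the expected difference between the values of $\Psi$ with and without the edge $e$. The change in $T$ caused by flipping $e$ can be moved onto the Gaussian density, which produces the factor $\lambda_e$. Thus

$$E\big[(\xi_e-v_e\omega_e)\Psi(Y,T)\big]=v_e\,E\big[\varsigma_e\lambda_e\{\Psi(Y^e,T)-\Psi(Y,T)\}\big]. \tag{7}$$

The right side is 0 if $\Psi$ depends only on $T$. In particular,

$$\bar H(g)=E\,\hat P(g+w\omega), \tag{8}$$

and the entries of $\bar H(g)-g$ are $\tilde O(\sigma+k^{-2})$.

### 2.3 One window

Fix $m$, and write $\nu=\nu(u_m)$ and $\varpi=s_0/s(u_m)$, so that $\frac12\le\varpi\le1$. Let $X$ be the vector formed by the following sums over $J_m$:

$$U=\sum\chi_iy_i,\quad V=\sum\chi_i\tau_i,\quad V'=\sum\chi_i\zeta_i,\quad W^\pm=\sum_{\pm y_i>0}\tau_i,\quad Q=\sum y_i\zeta_i .$$

Let $X^*$ be the same vector in an idealized model. There the pairs $(\tau_i,\zeta_i)$ are independent standard bivariate normals with correlation $\varpi$, and $\chi_i=\mathbf 1\{y_i+\tau_i\le0\}-\mathbf 1\{y_i<0\}$. The $y_i$ form a symmetric lattice with spacing $1/\nu$, so the moments of $X^*$ are Riemann sums. Up to $O(1)$,

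$$EU^*=\nu/2,\qquad \operatorname{Cov}(U^*,Q^*)=-\varpi\nu,\qquad \operatorname{Cov}(V'^*,Q^*)=(\tfrac12+\varpi^2)\nu . \tag{9}$$

We need two settings in which the vertices of $J_m$ are independent.

- **(I)** The degrees are replaced by independent variables with the same marginal laws.
- **(II)** We condition on the edges inside $J_m$, excluding the negligible event that some vertex's number of such edges is farther than $\ell^3\sqrt{D\sigma}$ from its mean.

**Lemma 3** *In either setting, $EX=EX^*+\tilde O(\nu\sqrt\sigma)$ and $X-EX\lesssim\sqrt\nu$. If $\varphi$ has bounded derivatives of orders one to three, and $G\sim\mathcal N(0,\operatorname{Cov}X^*/\nu)$, then*

$$E\varphi\big((X-EX)/\sqrt\nu\big)=E\varphi(G)+\tilde O(\sqrt\sigma). \tag{10}$$

*Also $\operatorname{Cov}X=\operatorname{Cov}X^*+\tilde O(\nu\sqrt\sigma)$.*

*Proof.* Write

$$\tilde T_i=\frac{T_i-Dr(u_m)}{s(u_m)}=y_i+\varpi\zeta_i+\eta_i,$$

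and note that $\tilde T_i=y_i+\tau_i+\tilde O(\sigma)$. The variable $\eta_i$ is a constant plus independent terms of size $O(\sigma)$. Its mean is $\tilde O(\sqrt\sigma)$ and its variance is $1-\varpi^2+\tilde O(\sigma)$. Let $b$ be a monomial of bounded degree in $y_i,\tau_i,\zeta_i$. Integrate over $\zeta_i$ and apply Lindeberg's replacement to $\eta_i$. This shows that, for $|t|\le1$,

$$E\big[b\,\mathbf 1\{\tilde T_i\le t\}\big]\text{ and its derivative in }t\text{ are within }\tilde O(\sqrt\sigma)\text{ of their idealized values.} \tag{11}$$

In particular, the densities of the $\tilde T_i$ sum to $\nu(1+o(1))$ on $[-1,1]$, and the solution $t^*$ of $\sum P(\tilde T_i\le t^*)=|J_m|/2$ is $\tilde O(\sqrt\sigma)$.

As in Bahadur (1966), we replace the sample median by a fixed threshold. Let $\chi_i^0=\mathbf 1\{\tilde T_i\le t^*\}-\mathbf 1\{y_i<0\}$, and define $X^0$ using $\chi^0$. It is a sum of independent vectors. All the assertions hold for $X^0$, by (11), Hoeffding's inequality and Lindeberg's replacement, because $\nu^{-1/2}\lesssim\sqrt\sigma$.

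Let $t^-<t^+$ be the two middle order statistics of the $\tilde T_i$. Hoeffding's inequality gives $\sum|\chi_i-\chi_i^0|\lesssim\sqrt\nu$ and $t^\pm-t^*\lesssim\nu^{-1/2}$. This proves the first two assertions for $X$. Outside a negligible event, every subinterval of $[-1,1]$ of length $\ell^2/\nu$ contains some $\tilde T_i$, and so $t^+-t^-\lesssim1/\nu$.

Each nonzero coordinate of $X-X^0$ has the form $R=\sum b_i(\chi_i-\chi_i^0)$, with $b$ equal to $y$, $\tau$ or $\zeta$. Suppose that $\Psi\lesssim\beta$, and that $\Psi$ changes by $\tilde O(\beta')$ when one vertex is resampled. We claim that

$$E[\Psi R]\lesssim\beta\sqrt{\nu\sigma}+\beta'\sqrt\nu . \tag{12}$$

Vertex $i$ goes to group $m$ exactly when $\tilde T_i<t^{(i)}$, where $t^{(i)}\in\{t^-,t^+\}$ is the median of the other vertices. In the $i$th term of $E[\Psi R]$, exchange vertex $i$ with an independent copy, and then restore the original vertex in $\Psi$ only. The total cost is $\tilde O(\beta'\sum E|\chi_i-\chi_i^0|)=\tilde O(\beta'\sqrt\nu)$. Averaging over the copies leaves

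$$E\Big[\Psi\sum_i\int_{t^*}^{t^{(i)}}p_i(t)\,dt\Big],\qquad p_i(t)=\frac d{dt}E\big[b_i\mathbf 1\{\tilde T_i\le t\}\big].$$

Replacing every $t^{(i)}$ by $t^-$ changes the sum by $\tilde O(1)$. For $t\lesssim\sqrt\sigma$, (11) gives $p_i(t)=c\,y_ie^{-y_i^2/2}+\tilde O(\sqrt\sigma)$, with $c$ free of $i$. The leading terms cancel by symmetry, so $\sum p_i(t)\lesssim\nu\sqrt\sigma$. The interval of integration has length $\tilde O(\nu^{-1/2})$, and (12) follows.

Now take $\Psi$ to be 1, then a first derivative of $\varphi$ at $(X^0-EX^0)/\sqrt\nu$, and then $R$. In the first two cases (12) gives $\tilde O(\sqrt{\nu\sigma})$, and in the last it gives $ER^2\lesssim\nu\sqrt\sigma$. A Taylor expansion proves (10). The covariances follow from (10) applied to truncated quadratics. ∎

The reflection $(y,\tau)\mapsto(-y,-\tau)$ shows that $U^*$ and $V^*$ are uncorrelated with $W^{*-}+W^{*+}$. Consequently, in the idealized model, the matrix

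$$F_m=U\,d_m[f_1]+V\,d_m[f_2]+W^-d_m^-[f_2]+W^+d_m^+[f_2] \tag{13}$$

has covariance

$$\frac{|J_m|}2\sum_\pm d_m^\pm[f_2]\otimes d_m^\pm[f_2]+\sum_{i,j=1}^2\big(\nu\Lambda_{ij}+O(1)\big)\,d_m[f_i]\otimes d_m[f_j]. \tag{14}$$

Here $\Lambda$ is a symmetric matrix of absolute constants, whose values are not needed.

### 2.4 The Gaussian approximation

Keep $A$ unchanged on $[\epsilon/2,1-\epsilon/2]$, and extend it to the line with $A'$, $1/A'$ and $A''$ bounded. Note that $A'(g)=w^{-1/2}$. Let $\mathcal D$ be entrywise multiplication by $w^{-1/2}$ on $\mathbb S$, and put

$$\mu(g)=A(\bar H(g)),\qquad \Gamma_0=\sum_m\nu(u_m)\sum_{i,j}\Lambda_{ij}\,d_m[f_i]\otimes d_m[f_j],\qquad \Gamma(g)=\mathcal D\Gamma_0\mathcal D .$$

By (6), $\Gamma(g)$ has operator norm $\tilde O(k\sigma)$.

**Proposition 1** $A(H)\approx\mathcal N\big(\mu(g),\,I+\Gamma(g)\big)$.

*Proof.* Write $H=\sum_ea_eY_e$ plus the uniform terms. Here $a_e=a_e(T)\in\mathbb S$ equals $1/(\rho n_{ab})$ on the sorted block containing $e$ and is zero elsewhere, so $\|a_e\|=O(k/\sqrt n)$.

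*Step 1: pairs that miss the windows.* These are independent of everything else. In each block their count is a sum of independent Bernoulli variables with variance $\lambda^2\asymp n/k^2$. For any such sum, the point probabilities differ from the normal density by at most $C/\lambda^2$ (Platonov's local limit theorem; see Pitman, 1997). Apply this after exponentially tilting the mean to the point in question. Within $\ell$ standard deviations of the mean, the count plus its uniform then has a density equal to the normal one times $1+\tilde O(1/\lambda)$.

The squared Hellinger distances sum to $\tilde O(k^4/n)$. We may therefore replace the centered contribution of these pairs by an independent Gaussian $Z_0$ with the covariance of the counts, which is at least $cI$.

For $|\varphi|\le1$, the function $f(x)=E\varphi(x+Z_0)$ satisfies $\|\nabla^jf\|_{HS}\le C_j$, by Bessel's inequality for Hermite polynomials. It is now enough to compare expectations of such $f$. In particular, a term that is independent of $Z_0$ and has total variance $o(1)$ can be replaced by its mean.

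*Step 2: the noise in the other pairs.* In this step $e$ runs over the pairs that meet $J$. Let $B$ be the incidence matrix of $J$ with these pairs, let $v=\operatorname{diag}(v_e)$, and let $a$ be the operator with columns $a_e$. Put

$$K=vB^\top\operatorname{diag}(s_i^{-2}),\qquad \Xi=a\big(\xi-K(T-ET)\big).$$

Then $H-Z_0=\hat Pq+\Xi$, where $q_e=g_e+w_e\sum_{i\in e\cap J}\tau_i/s_i$ for every pair. The term $\hat Pq$ depends only on $T$.

Let $O$ be the off-diagonal part of $BvB^\top$, and let $\tilde a=a(I-KB)$. Using $T-ET=B\xi+s_0\zeta$, we find

$$\Xi=\tilde a(\xi-v\omega)+\tilde a\varrho-aKO\zeta/s_0,\qquad \varrho=v(\omega-B^\top\zeta/s_0). \tag{15}$$

The first term has mean 0 by (7). The last has $L^2$ norm $O(\ell^{-3})$, because $\|aK\|_{op}=O(\sqrt D/s_0^2)$ and $E|O\zeta|^2\le D^2$.

For the middle term we use Lemma 2. The entries of $(I-KB)\varrho$ are $\tilde O(\rho\sigma^2)$. Their derivatives in $\zeta_i$ are $\tilde O(\rho\sigma^2)$ on pairs containing $i$, and $\tilde O(\rho\sigma^2/N)$ on the others. Lemma 2 thus applies with $c_i\lesssim(kN)^{-1/2}$ and $c'\lesssim\sigma^2k/\sqrt n$. Since $|J|\lesssim Nk\sigma$, the total variance of $\tilde a\varrho$ is $\tilde O(\sigma)$.

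Next consider

$$\Sigma_1=\sum_ev_e\lambda_e\,\tilde a_e\otimes a_e=\sum_ev_e\lambda_e\,a_e\otimes a_e-\sum_{i\in J}s_i^{-2}\Big(\sum_{e\ni i}v_ea_e\Big)\otimes\Big(\sum_{e\ni i}v_e\lambda_ea_e\Big).$$

Let $\Sigma$ be the same expression with $\lambda_e=1$ and with the true blocks, whose operator we call $a^0$. It is deterministic and positive semidefinite. The sorted groups arise from the true ones by a permutation within the windows. After reindexing by that permutation, each coefficient in $\Sigma_1$ is $1+\tilde O(\sigma)$ times the one in $\Sigma$. Both sums have nonnegative entries, bounded operator norm and dimension at most $k^2$. Hence $\|\Sigma_1-\Sigma\|_{HS}\lesssim k\sigma$.

We also have $\|\tilde a_e\|=O(k/\sqrt n)$. Grouping the pairs by blocks gives

$$\Big\|\sum_ev_e\varsigma_e\lambda_e\,\tilde a_e\otimes a_e\otimes a_e\Big\|_{HS}^2\lesssim\frac{k^4}n,\qquad \sum_ev_e\lambda_e\|\tilde a_e\|\|a_e\|^3\lesssim\frac{k^4}n . \tag{16}$$

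We now use the interpolation form of Stein's method (see Röllin, 2013). Take an independent $\Xi^*\sim\mathcal N(0,\Sigma)$ and put

$$x_t=\hat Pq+E\Xi+\sqrt t\,(\Xi-E\Xi)+\sqrt{1-t}\;\Xi^* .$$

Then

$$\frac d{dt}Ef(x_t)=\frac1{2\sqrt t}E\langle\Xi-E\Xi,\nabla f(x_t)\rangle-\frac12E\langle\Sigma,\nabla^2f(x_t)\rangle .$$

With $T$ held fixed, flipping $e$ adds $\sqrt t\,\varsigma_ea_e$ to $x_t$. Insert (15), apply (7) with $\Psi=\langle\tilde a_e,\nabla f(x_t)\rangle$, and expand $\nabla f$ to second order about $x_t$. The first-order term is $\frac12E\langle\Sigma_1,\nabla^2f\rangle$, and (16) bounds the second-order term and the remainder. The derivative is therefore $o(t^{-1/2})$. So $\Xi$ can be replaced by $E\Xi+\Xi^*$.

*Step 3: reduction to the windows.* Consider $\hat Pq-\sum_mF_m$, with $F_m$ as in (13). Changing $T_i$ changes $\tau_i$ and causes at most one swap. With the groups held fixed, the coefficient of $\tau_i$ in $\sum F_m$ is $d_m^-[f_2]$ or $d_m^+[f_2]$, according to the group of $i$. Its coefficient in $\hat Pq$ differs from this by $\tilde O(\sigma/N)$ in $O(k)$ entries. Lemma 1 covers the swap. Thus Lemma 2 applies with $c_i\lesssim(kN)^{-1/2}$, and the difference has total variance $\tilde O(\sigma)$. We replace it by its mean and obtain

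$$H\approx\bar H(g)+Z_0+\Xi^*+\sum_m(F_m-EF_m). \tag{17}$$

*Step 4: independent degrees.* Give each pair $e=\{i,j\}\subset J$ two copies of $Y_e$, one for each degree. Let the copies be equal with probability $t$ and independent otherwise. The derivative of $E\Psi(T)$ in $t$ is the sum over $e$ of $v_e$ times an expected mixed second difference. Moving the differences onto the Gaussian density, as in (7), turns it into

$$E\Big[\Psi(T)\sum_ev_e\,\omega_{e,i}\,\omega_{e,j}\Big].$$

Given the Bernoulli variables, $\omega_{e,i}$ is a centered function of $\zeta_i$ with variance $O(s_0^{-2})$. The terms of the sum are centered and orthogonal, so its $L^2$ norm is $O(N\rho/s_0^2)=O(\ell^{-2})$. Passing to setting (I) therefore costs $O(\ell^{-2})$ in total variation.

The proof of Lemma 2 works for every $t$. Together with (6), it shows that a unit linear functional of $\sum F_m$ has variance $\tilde O(k\sigma)$. The same formula then shows that the centering in (17) moves by $o(1)$.

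*Step 5: Gaussian windows.* The $F_m$ are now independent. Write $\sum(F_m-EF_m)=\mathcal J\tilde X$, where $\tilde X_m$ is the centered vector $(U,V,W^-,W^+)$ of window $m$ divided by $\sqrt{\nu(u_m)}$. By (6), $\|\mathcal J\|_{op}\lesssim N^{-\delta/2}$. With $\lambda=N^{\delta/4}$, we can therefore write $Z_0$ as $\lambda\mathcal JZ$ plus an independent Gaussian, where $Z$ is standard normal. It is enough to compare $\tilde X_m/\lambda+Z_m$ with $G_m/\lambda+Z_m$, for $G_m$ as in Lemma 3.

Let $\psi$ be a smooth cutoff, equal to 1 for $|x|\le\sqrt\lambda$ and to 0 for $|x|\ge2\sqrt\lambda$. Weighting by $\psi$ removes negligible mass from the laws of $\tilde X_m$ and $G_m$. What remains of the two convolutions has, relative to the standard normal law, the densities $E\varphi_z(\tilde X_m)$ and $E\varphi_z(G_m)$, where

$$\varphi_z(x)=\psi(x)\exp\big(\langle z,x\rangle/\lambda-|x|^2/2\lambda^2\big).$$

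For $|z|\le\ell$ both densities are $1+o(1)$, and by (10) they differ by $\tilde O(\sqrt\sigma)$. The other $z$ carry negligible mass. The squared Hellinger distances thus sum to $\tilde O(k\sigma)\to0$.

So $H$ is approximately Gaussian with mean $\bar H(g)$. Let $\Sigma_0$ be the diagonal covariance of $\sum a_e^0Y_e$, taken over all pairs. By construction,

$$\operatorname{Cov}Z_0+\Sigma+a^0K\operatorname{diag}(s_i^2)(a^0K)^\top=\Sigma_0 .$$

By the comparison of coefficients in Step 3, the third term is within $\tilde O(\sqrt\sigma)$, in Hilbert–Schmidt norm, of the first part of (14) summed over $m$. The $O(1)$ terms in (14) contribute $\tilde O(k^{3/2}/N)$. By (2), $H\approx\mathcal N(\bar H(g),\Sigma_0+\Gamma_0)$.

*Step 6: stabilizing the variance.* Write this Gaussian as the sum of a small constant multiple of a standard normal and an independent part, and condition on the latter. The entries are then independent, with standard deviations of order $k/\sqrt n$ and centers within $\tilde O(k/\sqrt n)$ of $\bar H(g)$. Replacing $A$ by its tangent at $\bar H(g)_{ab}$ costs $\tilde O(k^2/n)$ per entry in squared Hellinger distance, and $\tilde O(k^4/n)$ in all.

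Finally, the diagonal of $\Sigma_0$ is $w+O(\sigma+k^{-2})$, and $A'(\bar H(g))=w^{-1/2}+\tilde O(\sigma+k^{-2})$. The resulting covariance is within $\tilde O(k\sigma+1/k)$ of $I+\Gamma(g)$ in Hilbert–Schmidt norm. ∎

## 3 The construction of the Brownian sheet

No expansion of $\mu(g)$ to a fixed order in $\sigma$ would serve for every $\gamma$. We use the exact function $\mu$ and control only its increments. Put

$$[f]=k^{-2}\|f\|_{C^2}+k^{-1}\|f\|_\infty .$$

By interpolation, $k^{-3/2}\|f\|_{C^1}\le C[f]$. The following bounds are proved in section 4.

**Proposition 2** *Let $g,g_0\in\mathcal G(\alpha,M,\epsilon)$ and $h=g-g_0$.*

*(i) The matrix $\mu(g)-\mu(g_0)-\{A(g)-A(g_0)\}$ has norm $\tilde O(\sqrt n\,[h])$, and its entries are $\tilde O([h]+k^{-1}\|h\|_{C^1})$.*

*(ii) $\|\Gamma(g)f\|\lesssim\sqrt n\,[f]$ for every symmetric $f\in C^2$.*

*(iii) $\|\Gamma(g)-\Gamma(g_0)\|_{HS}\lesssim\sqrt k\,\|h\|_{C^1}$.*

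Call $f$ *small* if $\|f\|_{C^j}\lesssim L^{j-\alpha}$ for $j=0,1,2$. For small $f$,

$$\sqrt n\,[f]\lesssim L^3/k^2+L/k,\qquad \sqrt k\,\|f\|_{C^1}\lesssim L^{(\alpha+1)/4+1-\alpha}. \tag{18}$$

Both bounds tend to 0 at a polynomial rate. The first is where the lower limit in (4) is needed.

### 3.1 A preliminary estimator

Divide the square into $L^2$ equal cells, and rescale to each cell a fixed smooth nonnegative symmetric bump that vanishes near the edges. Let $\mathcal V$ consist of the symmetric functions that equal, on each cell, the bump times a polynomial of degree less than $\alpha$. Let $\Pi$ be the orthogonal projection of $\mathbb S$ onto $\mathcal V$, and write $|\cdot|_\infty$ for the largest absolute entry.

Because $k/L\to\infty$, the equivalence of norms on polynomials, applied in each cell, gives four facts.

- $|\Pi\theta|_\infty\le C|\theta|_\infty$.
- $\|f\|_{C^j}\le CL^j|f|_\infty$ for $f\in\mathcal V$ and $j\le2$.
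- $\|f\|_\infty\le C(|\Pi f|_\infty+L^{-\alpha})$ for symmetric $f$ in a fixed $\alpha$-Hölder ball.
- If $Z$ is standard normal in $\mathbb S$, the entries of $\Pi Z$ have standard deviations $O(L/\sqrt n)=O(L^{-\alpha})$.

Suppose we observe $\Pi\mu(g)+c\,\Pi Z$ with $c\le\sqrt2$. From a sufficiently fine finite net in the parameter set, choose the $g_0$ for which $\Pi\mu(g_0)$ is closest to the observation in $|\cdot|_\infty$. Then $|\Pi(\mu(g)-\mu(g_0))|_\infty\lesssim L^{-\alpha}$. Combine Proposition 2(i) with the interpolation inequality $\|h\|_{C^j}\le C(L^j\|h\|_\infty+L^{j-\alpha})$ to get

$$\|h\|_\infty\lesssim L^{-\alpha}+(L/k)\|h\|_\infty .$$

The last term can be absorbed on the left. So $g-g_0$ and $A(g)-A(g_0)$ are small outside a negligible event.

A kernel estimator, projected onto the net, achieves the same accuracy from the process (3), or from that process with its variance doubled.

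### 3.2 Correcting the covariance

We treat low and high frequencies separately, as Reiß (2008) did for random designs. Let $\Pi^\perp=I-\Pi$ and $\Gamma'=\Pi^\perp\Gamma\Pi^\perp$. The random function $\Pi Z$ is small, so Proposition 2(ii) gives

$$\|\Gamma\Pi\|_{HS}^2=E\|\Gamma\Pi Z\|^2\to0 .$$

By Proposition 1 and (2), we may suppose that we observe $S\sim\mathcal N(\mu(g),I+\Gamma'(g))$. Its parts $\Pi S$ and $\Pi^\perp S$ are independent.

Compute $g_0$ from $\Pi S$. Keep $\Pi S$, and replace $\Pi^\perp S$ by

$$\Pi^\perp A(g_0)+\big(I+\Gamma'(g_0)\big)^{-1/2}\,\Pi^\perp\big(S-\mu(g_0)\big).$$

Given $\Pi S$, the covariance of this vector is within $o(1)$ of $\Pi^\perp$ in Hilbert–Schmidt norm, by Proposition 2(iii). For the mean, put $f=A(g)-A(g_0)$. Both $f$ and $\Pi f$ are small, and $|(1+x)^{-1/2}-1|\le|x|$ for $|x|\le\frac12$. Therefore

$$\big\|\{(I+\Gamma'(g_0))^{-1/2}-I\}\Pi^\perp f\big\|\le\|\Gamma(g_0)f\|+\|\Gamma(g_0)\Pi f\|\to0 .$$

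With Proposition 2(i), the conditional mean is $\Pi^\perp A(g)+o(1)$. We have thus produced, up to $o(1)$ in total variation, an observation

$$S^*\sim\mathcal N(\mu^*(g),I),\qquad \mu^*(g)=\Pi\mu(g)+\Pi^\perp A(g).$$

The norm bound of Proposition 2(i) holds for $\mu^*$ as well.

### 3.3 From the grid to the square

We use the construction of Carter (2006, sections 3.1 and 4.2). It starts from $k^2$ independent normals with means $f(z_a,z_b)$ and a known variance $\lambda^2$. It produces a Brownian sheet with noise level $\lambda/k$ and drift $\hat f$, where $\hat f$ is the bilinear interpolant of the means, continued as a constant across the border strip. The interpolation error is $O(k^{-2}\|f\|_{C^2})$ in the interior, and $O(k^{-1}\|f\|_{C^1})$ on a strip of area $O(1/k)$. Hence $\|\hat f-f\|_{L^2}\le C[f]$.

The rest is the two-sample localization of Nussbaum (1996). Add and subtract an independent standard normal to split $S^*$ into independent copies $S_1,S_2\sim\mathcal N(\mu^*(g),2I)$. Compute a new $g_0$ from $\Pi S_1$. Given $S_1$,

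$$S_2-\mu^*(g_0)\approx\mathcal N(f,2I),\qquad f=A(g)-A(g_0).$$

Adding an independent antisymmetric Gaussian matrix makes all $k^2$ entries independent with variance $4k^2/n$. Apply Carter's construction, and add $A(g_0)$ to the drift. By (18), the result is within $o(1)$ of a sheet that has drift $A(g)$ and noise level $2/\sqrt n$ and is independent of $S_1$.

Now compute a preliminary estimator from this sheet, and convert $S_1$ in the same way. The average of the two sheets has the law (3), up to $o(1)$. Therefore $H$ is asymptotically at least as informative as $\mathcal Q_N$.

## 4 Bounding the errors

Sums of the $d_m$ telescope. Suppose that the functions $\phi_m$ satisfy

$$|\phi_m(u_m,z_b)|\le N\beta_1,\qquad |\phi_m(u_m,z_b)-\phi_{m-1}(u_{m-1},z_b)|\le N\beta_2/k .$$

Then the entries of $\sum_md_m[\phi_m]$ are $O(\beta_2)$, with an additional $O(k\beta_1)$ in the first and last rows and columns. Hence

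$$\Big\|\sum_md_m[\phi_m]\Big\|\le C\sqrt n\,\big(\beta_2+\sqrt k\,\beta_1\big). \tag{19}$$

### 4.1 The mean

The parameter set is convex. We differentiate (8) along the segment from $g_0$ to $g$, and in this subsection all quantities refer to the current point of the segment. Let $q=g+w\omega$. Let $\Delta_e$ denote the value with $Y_e=1$ minus the value with $Y_e=0$, keeping $\zeta$ fixed. The derivative of $\bar H$ is

$$E\hat P(h+\dot w\omega)+\rho\sum_eh_e\,E\,\Delta_e\hat Pq . \tag{20}$$

In the first term, $\dot w\omega\lesssim\sigma\|h\|_\infty$. The sorted groups are reached from the true ones by $\tilde O(N\sigma)$ swaps in each window. So Lemma 1 gives, entrywise,

$$\hat Ph=Ph+\sum_mU_m\,d_m[\nu\,\partial_1h/N]+\tilde O(\sigma^2\|h\|_{C^2}).$$

By Lemma 3 in setting (II), $EU_m=\nu(u_m)(\frac12+\tilde O(\sqrt\sigma))$.

In the second term, adding the edge $e$ causes at most two swaps. It can cause one in $J_m$ only if $e$ meets $J_m$, and then with probability $O(1/s_0)$. The expected number of swaps in $J_m$, weighted by $\rho|h_e|$ and summed over $e$, is $\tilde O(N\|h\|_\infty)$. The direct dependence of $\omega_e$ on $Y_e$ contributes only $\tilde O(\sigma^2\|h\|_\infty)$ to an entry. By Lemma 1, the second term of (20) is, entrywise,

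$$\sum_m\big(\dot U_m\,d_m[f_1]+\dot V'_m\,d_m[w/s_0]\big)+\tilde O(\sigma\|h\|_\infty),$$

where $\dot U_m=\rho\sum_eh_eE\Delta_eU_m$, and $\dot V_m'$ is defined likewise.

Fix $m$. Let $\bar U$ and $\bar V'$ be the averages of $U$ and $V'$ over $\zeta$, regarded as smooth functions of the degrees in $J_m$. Gaussian integration by parts gives

$$s_0\,\partial_i\bar U=E_\zeta[U\zeta_i],\qquad s_0\,\partial_i\bar V'=E_\zeta[V'\zeta_i-\chi_i].$$

Resampling one $\zeta_i$ changes $U$ and $V'$ by $\tilde O(1)$. The first derivatives are therefore $\tilde O(\sigma)$, and a second integration by parts shows that the second derivatives are $\tilde O(\sigma^2)$. With $\bar h(x)=N^{-1}\sum_jh(x,x_j)$, it follows that

$$\dot U=D\sum_{i\in J_m}\bar h(x_i)\,E\,\partial_i\bar U+\tilde O(\nu\|h\|_\infty),$$

and the same holds for $V'$.

The essential cancellation is that $\sum_i\partial_i\bar U=\sum_i\partial_i\bar V'=0$, because raising all the degrees in a window equally does not alter their order. So the constant term drops out when we substitute

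$$\bar h(x_i)=\bar h(u_m)+\bar h'(u_m)\,\nu y_i/N+\tilde O(\sigma^2\|h\|_{C^2}).$$

Since $D\nu/(Ns_0)=1/(\varpi r')$, the linear term contributes $\bar h'E[UQ]/(\varpi r')$ to $\dot U$, and $\bar h'(E[V'Q]-EU)/(\varpi r')$ to $\dot V'$. The variable $Q$ has mean 0 given the graph, so these moments are given by Lemma 3 in setting (II) and by (9). We obtain

$$\dot U=-\nu\,\bar h'/r',\qquad \dot V'=\varpi\nu\,\bar h'/r',$$

each up to $\tilde O\big(\nu\{\|h\|_\infty+\sqrt\sigma\|h\|_{C^1}+\sigma\|h\|_{C^2}\}\big)$.

Collect the terms, using $\varpi w/s_0=f_2$ and $Ph=h+O(k^{-2}\|h\|_{C^2})$. Entrywise, (20) equals

$$h+\sum_md_m[\phi]+\tilde O([h]),\qquad \phi=\frac{\nu^2}{2N}\,\partial_1h-\frac{\nu\bar h'}{r'}\,(f_1-f_2).$$

For this $\phi$ we can take $\beta_1\lesssim\sigma^2\|h\|_{C^1}$ and $\beta_2\lesssim\sigma^2\|h\|_{C^2}$ in (19). Integrating along the segment shows that $\bar H(g)-\bar H(g_0)-h$ obeys both bounds of Proposition 2(i).

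The entries of $\bar H(g)-g$ and $\bar H(g_0)-g_0$ are $\tilde O(1/k)$. Applying $A$ therefore multiplies the errors by at most a constant and adds $\tilde O(\|h\|_\infty/k)$ to each entry. This proves (i).

### 4.2 The covariance

Let $\tilde f=w^{-1/2}f$. Then

$$\langle d_m[f_j],\tilde f\rangle=\frac Dk\sum_bf_j(u_m,z_b)\big\{\tilde f(z_m,z_b)-\tilde f(z_{m+1},z_b)\big\}.$$

This is $\tilde O(D\sigma k^{-1}\|f\|_{C^1})$, and its increments in $m$ are $\tilde O(D\sigma k^{-2}\|f\|_{C^2})$. So $\Gamma_0\tilde f$ has the form in (19), with $\beta_1\lesssim\sigma k^{-1}\|f\|_{C^1}$ and $\beta_2\lesssim\sigma k^{-1}\|f\|_{C^2}$. This proves (ii).

Replacing $g$ by $g_0$ changes each of $\nu/(N\sigma)$, $f_1/\sigma$, $f_2/\sigma$ and $w^{-1/2}$ by $\tilde O(\|h\|_{C^1})$. By (6), $\Gamma(g)-\Gamma(g_0)$ has operator norm $\tilde O(\|h\|_{C^1})$. Its rank is at most $4k$, and (iii) follows.

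### 4.3 The other direction

The labeled graph determines the unlabeled one, which generates $H$. To finish the proof of Theorem 2, it remains to show that $\delta(\mathcal Q_N,\mathcal L_N)\to0$. This part needs only $\alpha>2$.

Let $\lambda=n^{-1/4}$. Split (3) into two independent sheets, with variances multiplied by $1+1/\lambda$ and $1+\lambda$. The first gives an estimator $g_0$ in the parameter set such that $f=A(g)-A(g_0)$ satisfies

$$\|f\|_\infty\lesssim n^{-b},\qquad b=\frac{3\alpha}{8(\alpha+1)}>\frac14 .$$

Condition on $g_0$. Subtract $A(g_0)$ from the drift of the second sheet and divide by $\sqrt{1+\lambda}$. Take increments over the squares of side $1/N$, combining each square with its mirror image. We have $\sqrt n\,(\lambda\|f\|_\infty+N^{-2})\to0$. So, up to $o(1)$, this gives independent observations $\mathcal N(\sqrt\rho f_e,1)$, one for each pair $e$.

Choose $\beta$ with $\max(1/2\alpha,\,1/2-b)<\beta<1/4$. Divide the labeled vertices into $k'=\lfloor n^\beta\rfloor$ nearly equal consecutive groups. On each block, replace $f$ by its Taylor polynomial $f^*$ of degree less than $\alpha$, which makes an error of $o(n^{-1/2})$. In the graph that we wish to generate, replace the log odds of $e$ by

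$$\operatorname{logit}(\rho g_{0,e})+f_e^*/\sqrt{w_{0,e}},$$

where the subscript 0 refers to $g_0$. The derivative of $\operatorname{logit}(\rho g)$ with respect to $A(g)$ is $w^{-1/2}$. The total squared Hellinger cost of these replacements is thus $O(n\{k'^{-2\alpha}+\|f\|_\infty^4\})\to0$.

On one block, take an orthonormal basis of the polynomials, with vector of values $\psi_e=O(k'/N)$. Write $\sqrt\rho f_e^*=\langle\theta,\psi_e\rangle$, so that $|\theta|\lesssim n^{1/2-\beta-b}\to0$. The Gaussian data give $G\sim\mathcal N(\theta,I)$. Relative to $\theta=0$, the two likelihood ratios are

$$L_G=e^{\langle\theta,G\rangle-|\theta|^2/2},\qquad L_Y=e^{\langle\theta,X\rangle-|\theta|^2/2+O(k'/\sqrt n)},\qquad X=\sum_e\psi_e\frac{Y_e-\rho g_{0,e}}{\sqrt{v_{0,e}}} .$$

We use the following consequence of Zaitsev (1987). In a fixed dimension, a sum $X$ of independent centered vectors bounded by $t$ can be coupled to a centered Gaussian $G$ with the same covariance so that $P(|X-G|>x)\le Ce^{-x/(Ct)}$. Apply this at $\theta=0$ with $t=O(k'/\sqrt n)$, and generate the block from its conditional law given $G$.

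Under $\theta$, the output is a marginal of the coupling tilted by $L_G$, and the target is the same marginal of the coupling tilted by $L_Y$. Their squared Hellinger distance is at most $E_0(\sqrt{L_G}-\sqrt{L_Y})^2\lesssim k'^2/n$. The sum over the blocks is $\tilde O(k'^4/n)\to0$. This completes the proof of Theorem 2 and of Theorem 1(a).

## 5 At and below the threshold

We show that losing the labels forces some binning on the statistician. The resulting loss of information is detected by a thresholded Hamming loss, a device used by Ray and Schmidt-Hieber (2018).

Suppose $\gamma(2\alpha-1)\le3$. Choose $\alpha'\ge\alpha$ with $\alpha'>3/2$ and $\gamma(2\alpha'-1)\le3$, keeping the inequality strict if it was strict. Now let $L=\lceil n^{1/(2\alpha'+2)}\rceil$, so that $L^3\ge D$ and $L^2=o(N)$. Let $\Delta$ be the multiple of $1/N$ nearest to $c_0\min(D^{-1/2},\ell L^{-3/2})$, where $c_0$ is a small constant. Then $\Delta L\to0$. The quantity $\Delta^2L^3$ is bounded away from 0, and it tends to infinity in the strict case.

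Let $g_0=\frac12+x\phi(y)+y\phi(x)$, where $\phi$ is a small smooth nondecreasing function that vanishes exactly on $[0,\frac12]$. Its degree function has derivative at least $\int\phi$. Divide $[0,\frac14]\times[\frac14,\frac12]$ into $L^2$ equal cells. Let $h_c$ be a rescaled smooth bump of height $c_0L^{-\alpha'}$, supported in the middle half of cell $c$. Put

$$g_\theta(x,y)=g_0(x,y)+\sum_c\theta_c\{h_c(x,y)+h_c(y,x)\},$$

where the $\theta_c$ are independent uniform signs. For $\epsilon$ small and $N$ large, every $g_\theta$ lies in $\mathcal G(\alpha,M,\epsilon)$.

### 5.1 Merging rows

Cut the vertices in $[0,\frac14]$ into runs of length $2N\Delta$, and match $i$ with $i+N\Delta$ within each run. A leftover run misses the bumps. Exchange the labels in each matched couple independently with probability $\frac12$. The relabeled graph still determines the unlabeled graph.

Edges inside $[0,\frac14]$ are identically distributed, and edges that miss $[0,\frac14]$ do not involve $\theta$. Both kinds can be discarded. What remains is independent across couples.

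The edges from a couple to $(\frac12,1]$ have one of two laws, according to whether the couple was exchanged. These laws are free of $\theta$, and their squared Hellinger distance is $O(D\Delta^2)$. For small $c_0$ they have a common component of mass $\frac12$. The relabeled graph can therefore be generated from the following experiment. Each couple is independently *marked* with probability $\frac12$, and the marks are revealed. The two rows of edges to $[\frac14,\frac12]$ are shown in the true order for an unmarked couple, and in a uniformly random order for a marked one.

For a marked couple, condition on the sum of its two rows. Outside a negligible event, the rows differ in $O(D)$ columns. In the true order, the differences in these columns are independent signs with means $b_j=O(\Delta L^{1-\alpha'})$. After the random exchange, their chi-squared divergence from uniform signs is

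$$\tfrac12\prod_j(1+b_j^2)+\tfrac12\prod_j(1-b_j^2)-1=O\big((D\Delta^2L^{2-2\alpha'})^2\big).$$

The sum over all couples is $\tilde O(L^{3-2\alpha'})\to0$. Thus $\mathcal U_N$ is asymptotically no more informative than the *merged* experiment, in which only the sum of the two rows is shown for each marked couple.

### 5.2 Counting errors

Given the marks, the merged experiment is a product over the cells. Let $v_0=\frac\rho2(1-\frac\rho2)$. An entry with bump value $h$ carries Fisher information $\rho^2h^2/v_0$ about $\theta_c$ at $\theta_c=0$. Merging two entries with values $h$ and $h'$ loses $\rho^2(h-h')^2/2v_0$ of it.

On a fixed fraction of each cell, $|h-h'|\ge c\Delta L^{1-\alpha'}$. Outside a negligible event, at least a quarter of the couples there are marked. The information $t_c^2$ in cell $c$ therefore satisfies

$$t_c^2\le t^2-c\,\Delta^2L^2+O(L/N),\qquad t^2=\frac{\rho^2N^2}{v_0}\int h_c^2\asymp1 .$$

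The log likelihood ratio between $\theta_c=1$ and $\theta_c=-1$ is a sum of independent terms of size $O(L^{-\alpha'})$. Its mean is $\pm2t_c^2$ and its variance is $4t_c^2$, both up to $O(L^{-\alpha'})$. By the Berry–Esseen theorem, the Bayes probability of error for $\theta_c$ is

$$\Phi(-t_c)+O(L^{-\alpha'})\ge\Phi(-t)+c_1\Delta^2L^2,$$

where $\Phi$ is the standard normal distribution function. Here we used $L/N+L^{-\alpha'}=o(1/L)$ and $\Delta^2L^2\ge c/L$. The same calculation without merging gives $\Phi(-t)+o(1/L)$ in $\mathcal L_N$, and a direct calculation gives this value in $\mathcal Q_N$.

Let the loss be 1 if more than $L^2\Phi(-t)+\frac12c_1\Delta^2L^4$ of the signs are guessed wrongly, and 0 otherwise. In the merged, labeled and Gaussian experiments the posterior is a product. So it is optimal to guess each sign separately, and the errors are then independent, given the marks. Their number has standard deviation of order $L$.

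In $\mathcal L_N$ and $\mathcal Q_N$ the mean number of errors is below the threshold by at least a constant times $L\cdot\Delta^2L^3$. In the merged experiment it is above the threshold by at least such an amount. By the central limit theorem, the difference of the Bayes risks has a positive lower limit, and it tends to 1 if $\Delta^2L^3\to\infty$. This proves Theorem 1(b).

### 5.3 Other designs

The regular grid matters. If the positions are independent uniform variables, a smooth reparametrization of $g$ of size $o(N^{-1/2})$ cannot be detected from the graph, while (3) detects much smaller ones. Such graphs need a different approximating process. Our construction also depends on the increasing degree function, and we make no claim for models in which the vertices can be ordered only by other features.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

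Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proc. Natl. Acad. Sci. USA* **106** 21068–21073.

Borgs, C., Chayes, J. T., Cohn, H. and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.* **49** 1904–1930.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24** 2384–2398.

Carter, A. V. (2006). A continuous Gaussian approximation to a nonparametric regression in two dimensions. *Bernoulli* **12** 143–156.

Chan, S. H. and Airoldi, E. M. (2014). A consistent histogram estimator for exchangeable graph models. arXiv:1402.1888.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

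Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* **43** 2624–2652.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111** 167–214.

Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* **45** 316–354.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

Olhede, S. C. and Wolfe, P. J. (2014). Network histograms and universality of blockmodel approximation. *Proc. Natl. Acad. Sci. USA* **111** 14722–14727.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* **77** 279–303.

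Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* **8** 691–717.

Röllin, A. (2013). Stein's method in high dimensions with applications. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 529–549.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* **74** 535–566.
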